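# Minimax Goodness-of-Fit Tests for Grouped Censored and Truncated Data: The Price of an Unknown Observation Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete data, the uniform law on $k$ cells can be tested with about $k^{1/2}$ observations, whereas estimating a law on these cells takes about $k$. We determine how much of this advantage survives ignorable censoring and truncation. Alternatives are separated from the uniform null by a fixed, sufficiently small Hellinger distance between observable laws, and we take the worst case over mechanisms of a given type. Up to logarithmic factors, the minimax sample size is $k^{1/2}$ when the mechanism is known. When it is unknown, the sample size is $k^{2/3}$ under double truncation on the line, $k^{3/4}$ under general censoring (coarsening at random), and $k$ under general truncation. The last rate already occurs for rectangular windows on a suitable set of $k$ points in the plane. The first three rates are attained by explicit tests that avoid the nonparametric maximum likelihood estimator. In the last case, no test improves on the nonparametric likelihood ratio test by more than a logarithm. Except under general censoring, our bounds also match in the separation, up to logarithms. For alternatives within a factor two of the null, we obtain the exact order in both parameters.

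**Keywords:** censoring; truncation; goodness-of-fit; coarsening at random; minimax testing; maximum mean discrepancy.

## 1 Introduction

Lifetimes, incubation periods and luminosities are often known only to lie in some set, and are often recorded only when they fall in some window. The mechanism $G$ that generates these sets and windows is rarely known. Escanciano and de Uña-Álvarez (2026) showed, for several such designs, that a model for the target law $F$ can be tested without a nonparametric estimate of $F$ or $G$. They combine scores that have mean zero for every $G$ into a maximum mean discrepancy (MMD) statistic, and so avoid the nonparametric maximum likelihood estimator (NPMLE).

Their theory concerns fixed and Pitman alternatives. It leaves open how much can be gained by testing without estimating, and whether ignorance of $G$ has a cost. One might expect no cost, since neither the scores nor the conditional likelihood ratios involve $G$.

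This paper studies both questions for data grouped into $k$ cells. The cost is a power of $k$, and the power depends on the type of incompleteness. For the uniform null and a small fixed separation between observable laws, we obtain the following worst-case sample sizes, up to logarithms.

| Mechanism | Sample size | Attained by |
|---|---|---|
| Known, of any type | $k^{1/2}$ | reweighted MMD and a count |
| Unknown double truncation on the line | $k^{2/3}$ | studentized dyadic MMD |
| Unknown censoring | $k^{3/4}$ | MMD and a maximum of clipped scores |
| Unknown truncation, with or without censoring | $k$ | nonparametric likelihood ratio |

### 1.1 Motivation through two observation schemes

**Censoring.** Suppose that $k^{3/4}$ cells carry a constant share of the mass, but are nearly always reported inside sets of about $k^{1/4}$ cells. The evidence against uniformity is that these cells appear in reported sets more often than any ignorable mechanism allows under the null. With $n\ll k^{3/4}$ observations, most of them never appear. Their joint contribution to a sum of squared scores is also smaller than the noise from the other cells. We show that the remaining evidence can be concealed as well.

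**Truncation.** A window with two points compares their masses. Arrange the points in hidden layers, let the mass triple from each layer to the next, and compare only neighbouring layers. Every comparison is biased, yet a typical point is selected in half of its comparisons. The bias is visible only in short cycles and in the extreme layers, and unbiased windows elsewhere can mask both until $n$ is of order $k$.

### 1.2 Methodological overview

**Upper bounds.** The mechanism determines how the scores should be weighted. When it is unknown, we estimate the weights from half of the sample and control the error by exchangeability. Under censoring, we show that every separated alternative moves either the Euclidean norm of the mean score or one of $k$ clipped scores.

**Lower bounds.** Under censoring, we construct observable laws that violate the null restrictions on a few cells, and cancel the first-order effect of the violation by polynomial extrapolation. Under truncation, we view the sample as a sparse random graph and add windows that blur the counts of its components.

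### 1.3 Contributions

1. **Four minimax exponents.** Theorem 3.1 proves the table above, with no restriction on the alternatives beyond their separation from the null.
2. **A simple test for arbitrary ignorable censoring.** It runs in time linear in $k$ and the size of the data. At fixed separation it is optimal up to a factor $\sqrt{\log k}$.
3. **A limit to testing without estimation.** Under bivariate double truncation, testing can require as many observations as estimation (Proposition 4.2).
4. **Exact orders for bounded alternatives.** Theorem 3.2 is sharp in $k$ and in the separation, and identifies a regime in which an unweighted MMD statistic is optimal.

### 1.4 Relation to existing work

The first relevant literature concerns incomplete data. Our model is that of Turnbull (1976), with censoring that is coarsening at random (Heitjan and Rubin, 1991; Gill et al., 1997). It includes the grouped form of the double truncation model of Efron and Petrosian (1999). Fotakis et al. (2021) give sample sizes for learning a discrete law from coarse observations. Robins and Ritov (1997) showed that knowing an ignorable mechanism can be essential for estimating a mean. Our results show a related effect for a fully specified null.

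The second concerns minimax testing of multinomials. The complete-data rate $k^{1/2}$ is given by Paninski (2008). Canonne et al. (2015) and Acharya et al. (2020) allow conditioning or coarsening that the statistician chooses. The closest results are on two-sample testing, where the rate is $k^{2/3}$ at fixed separation (Valiant, 2011; Chan et al., 2014). In Hellinger distance it is the function $\nu$ in (3.1) below (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). That problem corresponds to disjoint two-point windows. Our lower bound for double truncation on the line is their construction, and our bound for interval censoring adapts it. There the exponent $3/4$ appears only for separations below $k^{-1/4}$. To our knowledge, the exponents $3/4$ and $1$ at fixed separation are new, as are the upper bounds of Section 3 other than the likelihood ratio bound, which uses a standard covering argument.

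The third supplies techniques. Moment matching for Poisson mixtures follows Valiant (2011) and Wu and Yang (2016). Covariance-regularized kernel tests were studied by Hagrass et al. (2024), and combinations of quadratic and thresholding statistics by Fan et al. (2015). Our weights for a known mechanism are a regularized version of those of Maronna (1976).

### 1.5 Organization

Section 2 sets up the model and Section 3 states the results. Section 4 treats interval censoring and double truncation, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

## 2 Setup and score process

### 2.1 A general incomplete-data model

Let $X$ have law $F$ on $\mathcal X=\{1,\dots,k\}$. We identify laws with vectors in $\mathbb R^k$. A window $B\subseteq\mathcal X$ is drawn from a law $g$, independently of $X$, and the unit is sampled only if $X\in B$. We then record $Z=(A,B)$, where $X\in A\subseteq B$.

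Censoring is ignorable: the probability $\pi(A\mid B)$ of reporting $A$ is the same for all values of $X$ in $A$. Thus $\sum_{A\ni j}\pi(A\mid B)=1$ for each $j\in B$. With $G=(g,\pi)$, the data are iid from
$$
P_{F,G}(A,B)=\alpha^{-1}g(B)\,\pi(A\mid B)\,F(A),\qquad \alpha=\sum_Bg(B)F(B)>0. \tag{2.1}
$$

We consider four classes of mechanisms:

- $\mathcal G_{\rm all}$ contains all of them.
- $\mathcal G_{\rm c}$ is censoring only, meaning $B=\mathcal X$.
- $\mathcal G_{\rm t}$ is truncation only, meaning $A=\{X\}$.
- $\mathcal G_{\rm dt}\subset\mathcal G_{\rm t}$ is double truncation, meaning that $B$ is an interval.

The null hypothesis is $\mathcal H_0:F=F_0$.

**Assumption A1.** For some $\kappa\ge1$ and all $j$, $\kappa^{-1}\le kF_0(j)\le\kappa$.

Equiprobable cells correspond to $\kappa=1$. Throughout, $c$ and $C$ are positive constants that depend at most on $\kappa$ and may change between occurrences.

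### 2.2 Scores and characterization of the null

Let $\mathcal P_0=\{P_{F_0,G}:G\in\mathcal G_{\rm all}\}$. By (2.1), $P\in\mathcal P_0$ if and only if, for every $B$,
$$
\sum_{A\ni j}\frac{P(A,B)}{F_0(A)}\quad\text{does not depend on } j\in B. \tag{2.2}
$$
Consequently the score vector
$$
\xi(Z)=F_0(\cdot\mid A)-F_0(\cdot\mid B)
$$
has mean zero under every law in $\mathcal P_0$. It satisfies $\|\xi\|^2\le2$. Under double truncation, $\langle\varphi,\xi\rangle$ is the score $g_\varphi$ of Escanciano and de Uña-Álvarez (2026).

Given $P=P_{F,G}$, let $P^0\in\mathcal P_0$ have the same $\pi$ and the same observed law of $B$ as $P$. Write $E^0$ for expectation under $P^0$. The density of $P$ with respect to $P^0$ is
$$
L_F(Z)=\frac{F(A)/F(B)}{F_0(A)/F_0(B)},\qquad E^0[L_F\mid B]=1. \tag{2.3}
$$

### 2.3 Separation and minimax sample size

A mechanism can erase any difference between $F$ and $F_0$, so we measure separation between observable laws. Put
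$$
H^2(P,Q)=\tfrac12\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2,\qquad D(P)=\inf_{Q\in\mathcal P_0}H^2(P,Q).
$$
In particular,
$$
D(P)\ge\varepsilon\quad\Longrightarrow\quad E^0\big(\sqrt{L_F}-1\big)^2\ge2\varepsilon. \tag{2.4}
$$

Let $n(\mathcal G,\varepsilon)$ be the least $n$ for which some test, possibly randomized, has both of these properties:

- It rejects with probability at most $1/4$ under $P_{F_0,G}$ for every $G\in\mathcal G$.
- It rejects with probability at least $3/4$ under every $P_{F,G}$ with $G\in\mathcal G$ and $D(P_{F,G})\ge\varepsilon$.

Define $n_{\rm b}(\mathcal G,\varepsilon)$ in the same way, with alternatives restricted by $F_0/2\le F\le2F_0$. A known mechanism corresponds to $\mathcal G=\{G\}$.

## 3 General minimax results

### 3.1 Main result

Write
$$
\nu(k,\varepsilon)=\min\big\{k^{2/3}\varepsilon^{-4/3},\ k^{3/4}\varepsilon^{-1}\big\}. \tag{3.1}
$$

**Theorem 3.1.** *There are absolute constants $k_0$ and $\varepsilon_0>0$ such that the following hold for uniform $F_0$, $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$.*

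*(i) Known mechanism:*
$$c\,k^{1/2}/\varepsilon\le\sup_{G\in\mathcal G_{\rm all}}n(\{G\},\varepsilon)\le C\,k^{1/2}/\varepsilon.$$

*(ii) Double truncation:*
$$c\,\nu(k,\varepsilon)\le n(\mathcal G_{\rm dt},\varepsilon)\le C\,\nu(k,\varepsilon)\log^2k.$$

*(iii) Censoring:*
$$c\,k^{3/4}/\varepsilon\le n(\mathcal G_{\rm c},\varepsilon)\le C\,k^{3/4}\sqrt{\log k}\,/\varepsilon^2.$$

*(iv) Truncation, with or without censoring:*
$$c\,k/\varepsilon\le n(\mathcal G_{\rm t},\varepsilon)\le n(\mathcal G_{\rm all},\varepsilon)\le C\,k\log(k/\varepsilon)/\varepsilon.$$

*The upper bounds hold for every $F_0$ satisfying Assumption A1.*

The same separation $D$ is used in all four parts. The larger exponents in (ii)–(iv) are therefore due entirely to ignorance of $G$.

### 3.2 Computation of the tests

**Quadratic statistic.** For vectors $Y_1,\dots,Y_n$, let
$$
U_n(Y)=\frac1{n(n-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle.
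$$
Then $U_n(\xi)$ is the MMD statistic of the score process for the kernel $\mathbf 1\{x=x'\}$, with the diagonal removed.

**Algorithm (censored data).** The following test attains the bound in (iii). Set $M=k^{3/4}/\sqrt{\log k}$.

1. Reject if $U_n(\xi)\ge\varepsilon^2M/(2\kappa^2k^2)$.
2. Reject if
$$
\max_{j\le k}\ \frac1n\sum_{i=1}^n\min\Big\{\frac{\mathbf 1\{j\in A_i\}}{F_0(A_i)},\,3M\Big\}\ge1+\frac\varepsilon2 .
$$
3. Otherwise accept.

It uses $O(k+\sum_i|A_i|)$ operations.

**Studentized statistic.** Given $2n$ score vectors in $\mathbb R^q$, form $S=I+\sum_{i\le n}Y_iY_i^\top$ from the first half. Using the second half, reject if
$$
U_n(S^{-1/2}Y)\ge288\sqrt{\min(q,n)}\big/n^2. \tag{3.2}
$$
Part (ii) applies this test to scores attached to dyadic subwindows. Part (i) uses weights computed from $G$.

**Likelihood ratio.** Part (iv) rejects when $\sup_F\sum_i\log L_F(Z_i)\ge Ck\log(nk)$. The supremum need not be attained.

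### 3.3 Power against bounded alternatives

**Theorem 3.2.** *For uniform $F_0$, $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$, up to absolute constant factors,*
$$
\sup_Gn_{\rm b}(\{G\},\varepsilon)\asymp\frac{k^{1/2}}{\varepsilon},\qquad
n_{\rm b}(\mathcal G_{\rm c},\varepsilon)\asymp\min\Big\{\frac{k^{1/2}}{\varepsilon^2},\frac{k^{3/4}}{\varepsilon}\Big\},
$$
$$
n_{\rm b}(\mathcal G_{\rm dt},\varepsilon)\asymp n_{\rm b}(\mathcal G_{\rm t},\varepsilon)\asymp n_{\rm b}(\mathcal G_{\rm all},\varepsilon)\asymp\nu(k,\varepsilon).
$$
*The upper bounds hold under Assumption A1. The statistic $U_n(\xi)$ attains the rate for $\mathcal G_{\rm c}$ when $\varepsilon\ge k^{-1/4}$. The test (3.2) with $Y=\xi$ attains all the other rates with unknown $G$.*

### 3.4 Composite hypotheses

**Corollary 3.3.** *Let $\{F_\theta:\theta\in[0,1]^p\}$ satisfy Assumption A1 with a common $\kappa$, and suppose that $|\log F_\theta(j)-\log F_{\theta'}(j)|\le K\|\theta-\theta'\|_\infty$ for all $j$. Consider alternatives with $D\ge\varepsilon$ relative to every $F_\theta$. The upper bounds of Theorem 3.1 hold for this composite null after multiplication by $C'\log(k/\varepsilon)$, where $C'$ depends only on $p$, $K$ and $\kappa$.*

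## 4 Examples: interval censoring and random double truncation

### 4.1 Interval censoring

Suppose that inspection times are independent of $X$, and that only the interval between the two inspections surrounding $X$ is recorded. These mechanisms form a subclass $\mathcal G_{\rm ic}\subset\mathcal G_{\rm c}$.

**Proposition 4.1.** *For uniform $F_0$, $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$, $n_{\rm b}(\mathcal G_{\rm ic},\varepsilon)\asymp\min\{k^{1/2}\varepsilon^{-2},k^{3/4}\varepsilon^{-1}\}$.*

For $\varepsilon\le k^{-1/4}$, an unknown inspection law thus costs a factor of order $k^{1/4}$, even against bounded alternatives.

### 4.2 Random double truncation

On the line, Theorem 3.1(ii) shows that testing remains easier than estimation. This can fail in the plane. Identify the cells with the points
$$
-(i,\,k+1-i),\quad i\le\lfloor k/2\rfloor,\qquad\text{and}\qquad (j,\,k+1-j),\quad j\le\lceil k/2\rceil. \tag{4.1}
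$$
Suppose that $X$ is observed exactly when $U\le X\le V$ coordinatewise. Call this class of mechanisms $\mathcal G_{\rm rect}$.

**Proposition 4.2.** *For the uniform null on (4.1), $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$, $n(\mathcal G_{\rm rect},\varepsilon)\ge ck/\varepsilon$.*

This is the order needed to estimate a multinomial law from complete data to squared Hellinger error $\varepsilon$.

## 5 Discussion

Scores that are free of $G$ give valid tests, but do not remove the cost of not knowing $G$. At fixed separation, tests built from such scores keep a polynomial advantage over estimation under all ignorable censoring and under double truncation on the line. Under general truncation, no test does.

Several questions remain. In Theorem 3.1(iii), the exponent of $k$ is sharp at fixed $\varepsilon$, but the two bounds differ in their dependence on $\varepsilon$. That lower bound also uses sets that are not intervals. For interval censoring with unrestricted alternatives and fixed $\varepsilon$, our results only place the exponent between $1/2$ and $3/4$. All lower bounds are worst-case statements for the uniform null. The constants and thresholds were chosen for the proofs, and practical calibration needs separate study.

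---

# Supplementary Material

We use the following standard facts. The distance $H$ is a metric, $H^2$ is subadditive over products, and $\mathrm{TV}^2\le2H^2\le\chi^2$. If $0\preceq\Gamma\preceq\Gamma'$, then the Frobenius norms satisfy $\|\Gamma\|_{\rm F}\le\|\Gamma'\|_{\rm F}$. Limits are taken as $k\to\infty$.

## S1 Auxiliary results

**Lemma S1.** *Let $Y_1,\dots,Y_n$, $n\ge2$, be iid with mean $m$ and covariance $\Gamma$. Put $\sigma=\|\Gamma\|_{\rm F}/n$, and let $t>0$.*

*(a) If $m=0$ and $t\ge8\sigma$, then $\Pr(U_n\ge t)\le1/16$. If $\|m\|^2\ge\max(2t,300\sigma)$, then $\Pr(U_n<t)\le1/16$.*

*(b) Let $G\in\mathcal G_{\rm c}$, $t\le1/k$ and $n\ge C/(t\sqrt k)$. The test $U_n(\xi)\ge t$ errs with probability at most $1/16$ under the null, and also whenever $\|E\xi\|^2\ge2t$.*

*Proof.* We have $EU_n=\|m\|^2$ and
$$
\operatorname{Var}U_n=\frac4n\,m^\top\Gamma m+\frac{2\|\Gamma\|_{\rm F}^2}{n(n-1)}\le4\sigma\|m\|^2+4\sigma^2 .
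$$
Chebyshev's inequality gives (a).

For (b), $a=F_0(\cdot\mid A)$ is a probability vector, so $aa^\top\preceq\operatorname{diag}(a)$. Hence $\Gamma\preceq\operatorname{diag}(F_0+m)$ and $n\sigma\le\sqrt{\kappa/k}+\|m\|$. Since $n\ge C/(t\sqrt k)\ge C/\sqrt t$, part (a) applies. $\square$

**Lemma S2.** *Let $Y_1,\dots,Y_{2n}$ be iid in $\mathbb R^q$ with $\|Y\|^2\le2$, and let $0<\eta\le1$. The test (3.2) rejects with probability at most $1/8$ if $EY=0$. It rejects with probability at least $3/4$ if $n\ge C\nu(q,\eta)$ and some $\varphi\in[-2,2]^q$ satisfies*
$$
\Delta:=E\langle\varphi,Y\rangle\ge\eta,\qquad E\langle\varphi,Y\rangle^2\le2\Delta .
$$

*Proof.* Let $S_+=I+\sum_{i\le n+2}Y_iY_i^\top$, and let $\Pi_{ij}=Y_i^\top S_+^{-1}Y_j$ for $i,j\le n+2$. The matrix $\Pi$ has eigenvalues in $[0,1]$ and rank at most $\min(q,n+2)$. By exchangeability,
$$
E\,\Pi_{n+1,n+2}^2\le\frac{\min(q,n+2)}{(n+2)(n+1)}\le\frac{\min(q,n)}{n^2}.
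$$

Let $V$ be the $2\times2$ matrix $(Y_i^\top S^{-1}Y_j)$ with $i,j\in\{n+1,n+2\}$. By Woodbury's identity, the corresponding block of $\Pi$ is $I-(I+V)^{-1}$. Thus $V_{12}=\det(I+V)\,\Pi_{n+1,n+2}$. The diagonal entries of $V$ are at most $2$, so $\det(I+V)\le9$.

Let $\Gamma$ be the covariance of $S^{-1/2}Y_{n+1}$ given $S$. Then
$$
\|\Gamma\|_{\rm F}^2\le\|S^{-1/2}E[YY^\top]S^{-1/2}\|_{\rm F}^2=E[V_{12}^2\mid S].
$$
By Markov's inequality, with probability at least $15/16$,
$$
\sigma\le\sigma_0:=36\sqrt{\min(q,n)}/n^2 .
$$
The threshold in (3.2) is $8\sigma_0$, so Lemma S1(a) gives the size bound.

Under the alternative, $\varphi^\top S\varphi\le4q+32n\Delta$ with probability at least $15/16$. On this event, the Cauchy–Schwarz inequality gives
$$
\|S^{-1/2}EY\|^2\ge\frac{\Delta^2}{4q+32n\Delta}\ge\frac{\eta^2}{4q+32n\eta}.
$$
This is at least $300\sigma_0$ once $n^2\eta^2\ge Cq\sqrt{\min(q,n)}$ and $n\eta\ge C\sqrt q$. Both conditions follow from $n\ge C\nu(q,\eta)$. Lemma S1(a) then gives power at least $13/16$. $\square$

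For the lower bounds, call a function $\psi$ a *$\delta$-certificate* for $P$ if:

- $|\psi|\le250$, and $\psi$ vanishes when $A=B$;
- $E_Q\psi\le0$ for all $Q\in\mathcal P_0$;
- $E_P\psi\ge\delta$ and $E_P\psi^2\le250\,E_P\psi$.

*Diluting* $P$ means replacing it by $P^\rho=\rho P+(1-\rho)\delta_{z_0}$. Here $z_0=(\mathcal X,\mathcal X)$ under censoring and $z_0=(\{1\},\{1\})$ under truncation. If $F$ has positive masses, dilution changes only the mechanism, and it preserves each of $\mathcal G_{\rm c}$, $\mathcal G_{\rm ic}$, $\mathcal G_{\rm t}$, $\mathcal G_{\rm dt}$ and $\mathcal G_{\rm rect}$. Under censoring, the diluted mechanism does not depend on $F$.

**Lemma S3.** *Let $\mathcal G$ be one of these five classes and let $N\ge100$. Let $\Lambda_0,\Lambda_1$ be random finite measures on the set of observations. Suppose that the mixed Poisson processes with these intensities are within $1/10$ in total variation, and that each of the following has probability at least $0.95$:*

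- *$\Lambda_0$ has mass at least $N$ and is proportional to some $P_{F_0,G}$ with $G\in\mathcal G$.*
- *$\Lambda_1$ has mass at least $N$ and is proportional to some $P_{F,G}$, with $G\in\mathcal G$ and $F$ positive, that has a $\delta$-certificate.*

*Then $n(\mathcal G,\varepsilon)\ge cN\delta/\varepsilon$ for $\varepsilon\le\delta/8000$. If all these $F$ lie between $F_0/2$ and $2F_0$, the bound holds for $n_{\rm b}$. If all these $G$ equal one censoring mechanism, it holds for a single known mechanism.*

*Proof.* Write $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$. For $Q\in\mathcal P_0$ and $H=H(P,Q)$, this gives
$$
E_P\psi\le E_P\psi-E_Q\psi\le2\sqrt{250E_P\psi}\,\sqrt{2H^2}+500H^2 .
$$
Hence $D(P)\ge E_P\psi/8000$. A $\delta$-certificate for $P$ is a $\rho\delta$-certificate for $P^\rho$. With $\rho=8000\varepsilon/\delta$, we obtain $D(P^\rho)\ge\varepsilon$.

Let $n\le N/(50\rho)$. Put the Poisson points in random order. Produce $n$ observations by taking, independently each time, the next unused point with probability $\rho$ and $z_0$ otherwise. Unless the points run out, this agrees with an iid sample from the diluted law. When the intensity has mass at least $N$, they run out with probability at most $4/N+2n\rho/N\le0.08$.

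A test with both errors at most $1/4$ would therefore separate the two Poisson mixtures by at least $1/2-2(0.05+0.08)>1/10$. This is a contradiction. $\square$

## S2 Proofs of the upper bounds

### S2.1 Known mechanism

Let $P_0=P_{F_0,G}$, with expectation $E_0$, and let $a=F_0(\cdot\mid A)$. Discard the coordinates with $E_0a_j=0$. By (2.1), the density $L$ of $P=P_{F,G}$ with respect to $P_0$ is a nonnegative linear combination of the $a_j$. Since $E_0L=1$, the coefficient of $a_j$ is at most $1/E_0a_j$. Since $\sum_ja_j=1$, we can write $L-1=\langle v,a\rangle$, with $\|v\|$ bounded uniformly in $F$. Choose $\eta>0$ so that $\eta\|v\|^2\le\varepsilon$ for all $F$.

Put $T=100k/\varepsilon$. Brouwer's theorem on $\{\eta I\preceq\Sigma\preceq(1+\eta)I\}$ gives a solution of
$$
\Sigma=\eta I+E_0[w^2aa^\top],\qquad w^2=\min\{1,\ T/(a^\top\Sigma^{-1}a)\}.
$$
Let $\phi=w\Sigma^{-1/2}a$ and $O=\{w<1\}$. Then $E_0\phi\phi^\top\preceq I$, and $\|\phi\|^2\le T$ with equality on $O$. Hence $P_0(O)\le\varepsilon/100$.

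Set $Y=w\phi-E_0[w\phi]$. Reject if $U_n(Y)\ge\varepsilon/4$, or if at least $n\varepsilon/4$ observations lie in $O$. For $n\ge C\sqrt k/\varepsilon$, Lemma S1(a) and Markov's inequality bound the size by $1/16+1/25$.

Now let $D(P)\ge\varepsilon$. If $P(O)\ge\varepsilon/2$, the count rejects with probability at least $1-8/(n\varepsilon)$. Otherwise,
$$
\Delta:=E_0[w^2(L-1)^2]\ge E_0(\sqrt L-1)^2-P(O)-P_0(O)\ge\varepsilon .
$$
The mean $m=E_PY$ satisfies $\langle\Sigma^{1/2}v,m\rangle=\Delta$. Also $v^\top\Sigma v\le2\Delta$, so $\|m\|^2\ge\Delta/2$.

For any matrix $W$ with $\|W\|_{\rm F}=1$, we have $E_0(\phi^\top W\phi)^2\le T\,E_0\|W\phi\|^2\le T$. By the Cauchy–Schwarz inequality,
$$
\|E_P[w^2\phi\phi^\top]\|_{\rm F}\le\sqrt k+\|E_0[(L-1)w^2\phi\phi^\top]\|_{\rm F}\le\sqrt k+\sqrt{T\Delta}\le11\sqrt k\,\Delta/\varepsilon .
$$
Lemma S1(a) gives the required power. $\square$

### S2.2 Double truncation

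Split the window $B$ into its maximal dyadic intervals $I_1,\dots,I_\ell$, with $I_1$ a longest one. There are at most two of each length. Hence $\ell\le\ell_0:=2\lfloor\log_2k\rfloor+2$ and $|B|\le4|I_1|$.

Convert each observation into a *block* and an *outcome* by drawing $i$ uniformly from $\{1,\dots,\ell_0\}$:

- If $i=1$, the block is the piece containing $X$, and the outcome is $X$.
- If $2\le i\le\ell$ and $X\in I_1\cup I_i$, the block is $(I_1,I_i)$, and the outcome is the piece containing $X$.
- Otherwise, use a dummy block with one outcome.

Given the block, the law of the outcome is obtained by conditioning $F$ on the block. There are $q\le Ck\log k$ block–outcome pairs. Indeed, the dyadic intervals have total length $O(k\log k)$, and given $I_i$ and the length of $I_1$ there are $O(1)$ positions for $I_1$.

Let $f_i=F(I_i\mid B)$ and $g_i=F_0(I_i\mid B)$. Let $h_i$ and $h_{1i}$ be the squared Hellinger distances between the outcome laws under $F$ and $F_0$, for the blocks $I_i$ and $(I_1,I_i)$. The triangle inequality through $\sum_if_iF_0(\cdot\mid I_i)$ gives
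$$
H^2\big(F(\cdot\mid B),F_0(\cdot\mid B)\big)\le2\sum_if_ih_i+2H^2(f,g).
$$
For any probability vectors $f$ and $g$, the quantity $\min_x\|\sqrt f-x\sqrt g\|^2=1-\langle\sqrt f,\sqrt g\rangle^2$ lies between $H^2$ and $2H^2$. Take $x=\sqrt{f_1/g_1}$, and then apply the same fact to each two-point law. This yields
$$
H^2(f,g)\le\sum_{i\ge2}\frac{(\sqrt{f_ig_1}-\sqrt{f_1g_i})^2}{g_1}\le2\sum_{i\ge2}\frac{g_1+g_i}{g_1}(f_1+f_i)h_{1i}.
$$
Assumption A1 gives $g_i\le\kappa^2g_1$. Average over $B$ and use (2.4). The squared Hellinger distance for the random block then has mean at least $c\varepsilon/\ell_0$.

Let $Y\in\mathbb R^q$ be the indicator of the block–outcome pair minus its null mean given the block. Let $L$ be the likelihood ratio of the outcome given the block, and put $\varphi=(L-1)/(L+1)$. Let $E'$ denote expectation with the true block law and null outcomes. Then
$$
\Delta=E\langle\varphi,Y\rangle=E'\frac{(L-1)^2}{L+1}\ge E'(\sqrt L-1)^2\ge\frac{c\varepsilon}{\log k},
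$$
$$
E\langle\varphi,Y\rangle^2\le2E'[(L+1)\varphi^2]=2\Delta .
$$
Lemma S2 applies with $n$ of order $\nu(q,c\varepsilon/\log k)\le C\nu(k,\varepsilon)\log^2k$. $\square$

### S2.3 Censoring

Let $R_j=\mathbf 1\{j\in A\}/F_0(A)$ and $\bar R_j=\min(R_j,3M)$. Under the null, $ER_j=1$ and $E\bar R_j\le1$. By Chernoff's bound, step 2 of the algorithm rejects with probability at most $k\exp\{-n\varepsilon^2/(36M)\}$. Step 1 is covered by Lemma S1(b). The size is therefore at most $1/8$ if
$$
n\ge C\varepsilon^{-2}\max\{M\log k,\ k^{3/2}/M\}=C\varepsilon^{-2}k^{3/4}\sqrt{\log k}.
$$

Let $D(P)\ge\varepsilon$, and put $J=\{j:F(j)>1/M\}$. Write $L=L_F=L_1+L_2$, where $L_1=\sum_{j\in J}F(j)R_j$. We have
$$
\sum_{j\in J}F(j)\bar R_j\ge\min(L_1,3),
$$
because any clipped term is by itself at least $3$. Therefore
$$
\begin{aligned}
\sum_{j\in J}F(j)(E_P\bar R_j-1)+\sum_{j\notin J}F(j)(E_PR_j-1)
&\ge E_P\min(L,3)-1\\
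&=E^0[L\min(L,3)-2L+1]\ \ge\ 2\varepsilon .
\end{aligned}
$$
For the last step, the integrand is $(L-1)^2$ when $L\le3$ and $L+1$ otherwise. Both are at least $(\sqrt L-1)^2$, so (2.4) applies.

If the first sum is at least $\varepsilon$, then $E_P\bar R_j\ge1+\varepsilon$ for some $j$. Chernoff's bound shows that step 2 rejects with probability at least $1-\exp\{-n\varepsilon^2/(96M)\}$.

Otherwise the second sum is at least $\varepsilon$. It equals $\langle r,E_P\xi\rangle$, where $r_j=\mathbf 1\{j\notin J\}F(j)/F_0(j)$. Since $\|r\|^2\le\kappa^2k^2/M$, we get $\|E_P\xi\|^2\ge\varepsilon^2M/(\kappa^2k^2)$. By Lemma S1(b), step 1 rejects with probability at least $15/16$. $\square$

### S2.4 Arbitrary mechanism

Sort the masses of $F$ as $f_1\ge\dots\ge f_k$. Define a positive law $F'$, with the same ordering, by its successive ratios. Let $f'_{i+1}/f'_i$ be the smallest number $e^{-l/(nk)}$, $l=0,1,\dots$, that is at least $\max\{f_{i+1}/f_i,\,1/(nk)\}$, where $0/0=0$. The resulting laws form a finite set $\mathcal N$ with $\log|\mathcal N|\le Ck\log(nk)$.

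For $j\ge i$ and $f_i>0$,
$$
\frac{f_j}{f_i}\le\frac{f'_j}{f'_i}\le e^{1/n}\Big(\frac{f_j}{f_i}+\frac1{nk}\Big).
$$
Take $i$ to be the first index in $B$ and sum over $A$ and over $B$. This gives $L_F\le e^{2/n}L_{F'}$ whenever $F(B)>0$.

Each $L_{F'}$ has mean one under every null law. Put $t=\exp\{Ck\log(nk)\}\ge4e^2|\mathcal N|$. By Markov's inequality, the test $\sup_F\prod_iL_F(Z_i)\ge t$ has size at most $1/4$. If $D(P_{F,G})\ge\varepsilon$, its probability of accepting is at most
$$
\sqrt t\,\big(E_PL_F^{-1/2}\big)^n=\sqrt t\,\big(E^0\sqrt{L_F}\big)^n\le\sqrt t\,e^{-n\varepsilon}.
$$
This is at most $1/4$ for $n\ge Ck\log(k/\varepsilon)/\varepsilon$. $\square$

### S2.5 Bounded alternatives

Let $\varphi=F/F_0\in[1/2,2]^k$ and $r(A)=F(A)/F_0(A)$. Then $\langle\varphi,\xi\rangle=r(B)(L_F-1)$. By (2.3) and (2.4),
$$
\Delta=E_P\langle\varphi,\xi\rangle=E^0[r(B)(L_F-1)^2]\ge\varepsilon,
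$$
$$
E_P\langle\varphi,\xi\rangle^2=E^0[r(A)r(B)(L_F-1)^2]\le2\Delta .
$$
Lemma S2 gives $n_{\rm b}(\mathcal G_{\rm all},\varepsilon)\le C\nu(k,\varepsilon)\le Ck^{3/4}/\varepsilon$.

Also $\|E_P\xi\|^2\ge\varepsilon^2/(4k)$. Lemma S1(b) with $t=\varepsilon^2/(8k)$ gives $n_{\rm b}(\mathcal G_{\rm c},\varepsilon)\le C\sqrt k/\varepsilon^2$. The known case follows from Section S2.1. $\square$

### S2.6 Proof of Corollary 3.3

Let $n_0$ be the relevant upper bound in Theorem 3.1, and take $n=Rn_0$. For each $\theta$, a majority vote over $R$ independent tests has both errors at most $e^{-R/8}$. Take a grid of mesh at most $1/(Kn)$, with at most $(Kn+2)^p$ points, and reject if every grid point is rejected.

By (2.1), the density of $P_{F_\theta,G}^n$ with respect to the corresponding law at the nearest grid point is at most $e^2$. The size is thus at most $e^{2-R/8}$. The probability of accepting a separated alternative is at most $(Kn+2)^pe^{-R/8}$. Both are below $1/4$ for $R=C'\log(k/\varepsilon)$. $\square$

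## S3 Proofs of the lower bounds and of the examples

In this section $F_0$ is uniform.

### S3.1 Constructions on adjacent pairs

We prove the lower bounds in Theorem 3.2 and Proposition 4.1. They imply those in Theorem 3.1(i) and (ii).

Group the cells into adjacent pairs. A leftover cell keeps mass $1/k$. It is reported exactly under censoring and lies in no window under truncation. Independently, each pair is a *decoy* with probability $p$ and a *signal pair* otherwise, and receives a fair sign $\varsigma$.

The two exact observations on a signal pair have intensities $w(1\pm\theta\varsigma)$, with $\theta=0$ for $\Lambda_0$ and $\theta=1/2$ for $\Lambda_1$. All other intensities agree. The alternative has masses $(1\pm\varsigma/2)/k$ on signal pairs and $1/k$ elsewhere.

Let $y$ be the number of exact observations on a pair. After averaging over $\varsigma$, changing $\theta$ from $0$ to $1/2$ alters the probability of the counts on a signal pair by a relative amount at most $2^y\mathbf 1\{y\ge2\}$. Let $p_{\rm s}$ and $p_{\rm d}$ be the null laws of the counts on signal and decoy pairs. For $p>0$, the chi-square divergence for one pair is at most
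$$
p^{-1}E_{p_{\rm s}}\big[4^y\,\mathbf 1\{y\ge2\}\,p_{\rm s}/p_{\rm d}\big]. \tag{S.1}
$$

Let $v=(\varsigma,-\varsigma)$ on signal pairs and $v=0$ elsewhere, and put $\psi=\langle v,\xi\rangle$. In each design below, $E_P\psi^2=2E_P\psi$ is the probability of an exact observation on a signal pair. So $\psi$ is a certificate at half that probability.

**Known mechanism.** Take complete data, $p=0$ and $w=c/\sqrt k$. The divergence per pair is at most $E[4^y\mathbf 1\{y\ge2\}]\le Cw^2$. For small $c$, Lemma S3 applies with $N=c\sqrt k$ and a constant certificate.

**Interval censoring.** Let $k^{-1/4}\le\delta\le1/2$, $p=1/2$ and $\tau=c/(\sqrt k\delta^2)\le1$. Always inspect between pairs. Inspect inside a decoy with probability $1/2$, and inside a signal pair with probability $\delta$. Scale the total intensity to $N=k\tau$, so that $w=\tau\delta$.

If the whole pair is reported $y'$ times, then $p_{\rm s}/p_{\rm d}\le(2\delta)^y2^{y'}$. Thus (S.1) is at most $C\tau^2\delta^4=Cc^2/k$. With probability tending to one, $\psi$ is a $\delta/8$-certificate. For small $c$, Lemma S3 gives a lower bound of order $\sqrt k/(\delta\varepsilon)$.

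**Double truncation.** Let the windows be the pairs. For the same range of $\delta$, put $N=ck^{2/3}\delta^{-4/3}\le ck$, $p=4N/k$ and $w=N\delta/k$. Give both points of a decoy intensity $1$.

Then $p_{\rm s}/p_{\rm d}\le e^2w^y$, and (S.1) is at most $Cw^4/p\le Cc^3/k$. With probability tending to one, the total intensity lies in $[N,10N]$ and $\psi$ is a $\delta/80$-certificate. For small $c$, Lemma S3 gives a lower bound of order $k^{2/3}\delta^{-1/3}/\varepsilon$.

In the last two cases, choose $\delta=\max(C\varepsilon,k^{-1/4})$. $\square$

### S3.2 Proof of the lower bound in Theorem 3.1(iii)

**Step 1: the priors.** Put $s=k^{-1/4}$, $J=\lfloor(\log k)/50\rfloor$ and $x_l=\frac14+\frac l{4J}$ for $0\le l\le J$. Let $w_l$ be the Lagrange weights such that $f(2)=\sum_lw_lf(x_l)$ for all polynomials $f$ of degree at most $J$. Then
$$
\sum_l|w_l|\le\sum_l\frac{(8J)^J}{l!\,(J-l)!}\le(16e)^J\le k^{1/10}.
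$$
Put $\beta=(1-s)/(J+1)$ and $h_l=-2sw_l/\beta$. For large $k$,
$$
|h_l|\le\tfrac14,\qquad s|w_l|\le\beta,\qquad\beta\sum_lh_l^2\le s. \tag{S.2}
$$

Give the cells iid parameters $(u_j,v_j)$ from one of two priors:

- *Prior 0* takes the value $(x_l,1-x_l)$ with probability $\beta+sw_l$.
- *Prior 1* takes the value $(x_l,1-x_l+h_l)$ with probability $\beta$, and $(2,1)$ with probability $s$.

Since $\sum w_l=1$ and $\sum w_lx_l=2$, both priors have the same mean $\gamma=Eu\in[1/4,1]$. Both also satisfy $E(u+v)=1$.

Given the parameters, draw independent Poisson counts with means $u_j/(sk)$, and let $A^*$ be the set of cells with a positive count. Put $n_0=csk$, with $c\le1$ small, and define
$$
\Lambda(A)=n_0\Big[\gamma\Pr(A^*=A)+\sum_j\frac{v_j}k\,\mathbf 1\{A=\{j\}\}\Big],\qquad A\ne\emptyset. \tag{S.3}
$$

**Step 2: the two processes are close.** Generate the process as follows. Draw $n'\sim\mathrm{Poi}(n_0\gamma)$, the number of copies of $A^*$, and put $\lambda=n'/(sk)$ and $\tau=n_0/k=cs$. For each cell draw independent counts with laws $\mathrm{Poi}(\lambda u_j)$ and $\mathrm{Poi}(\tau v_j)$. Allocate the units of the first count independently and uniformly among the $n'$ sets, and discard empty sets. The second count gives the additional singletons.

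The law of $n'$ is the same under both priors, and $\Pr(\lambda>1)\le c$. Fix $\lambda\le1$. The pairs of counts are iid across cells, with law $p_0$ or $p_1$ according to the prior.

On $\ell_1(\mathbb N_0^2)$, let $D_1$ and $D_2$ be the two coordinate shifts minus the identity. They commute and have norm at most $2$. For real $u$ and $v$, define
$$
p(u,v)=e^{\lambda uD_1+\tau vD_2}\delta_{(0,0)}.
$$
This is $\mathrm{Poi}(\lambda u)\otimes\mathrm{Poi}(\tau v)$, with the Poisson formula extended to negative means. Put $q(u)=p(u,1-u)$. Taylor's formula gives
$$
p(u,1-u+h)=q(u)+h\tau D_2q(u)+R(u,h),
$$
$$
R(u,h)=h^2\tau^2\int_0^1(1-t)D_2^2\,p(u,1-u+th)\,dt .
$$
By the choice of $h_l$, we have $p_1-p_0=R_1+R_2$, where
$$
R_1=s(I+2\tau D_2)\Big[q(2)-\sum_lw_lq(x_l)\Big],\qquad R_2=sR(2,2)+\beta\sum_lR(x_l,h_l).
$$

On $[0,2]$, $\|q^{(J+1)}\|_1=\|(\lambda D_1-\tau D_2)^{J+1}q\|_1\le e^24^{J+1}$. Subtracting the Taylor polynomial of degree $J$ at $2$ shows that
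$$
\|R_1\|_1\le Ck^{1/10}\,8^{J+1}/(J+1)!=o(k^{-2}).
$$

In $R_2$, the arguments of $p$ satisfy $0\le u\le2$ and $|v|\le1$. Using (S.2), at a pair of counts $(x,y)$ we have
$$
|R_2(x,y)|\le Cs\,\frac{(2\lambda)^x\,4^y\,\tau^{\max(y,2)}}{x!\,y!},\qquad
p_0(x,y)\ge e^{-2}\,\frac{(\lambda/4)^x(\tau/2)^y}{x!\,y!}.
$$
Since $2\max(y,2)-y\ge2$, it follows that $\sum R_2^2/p_0\le Cs^2\tau^2$. Pointwise,
$$
(\sqrt{p_1}-\sqrt{p_0})^2\le\min\{|p_1-p_0|,\ (p_1-p_0)^2/p_0\}\le2|R_1|+4R_2^2/p_0 .
$$
Therefore
$$
H^2(p_0^{\otimes k},p_1^{\otimes k})\le Cks^2\tau^2+o(1)=Cc^2+o(1).
$$
For small $c$, the two mixed processes are within $1/20$ in total variation.

**Step 3: an exact null.** Under prior 0, the event $|\sum_ju_j-k\gamma|\le k^{0.55}$ has probability tending to one. On this event, replace $v_j$ in (S.3) by
$$
\tilde v_j=1-k\gamma\,E\big[\mathbf 1\{j\in A^*\}/|A^*|\big],
$$
where the expectation is conditional on the parameters and $0/0=0$. Off the event, leave (S.3) unchanged. Call the result $\Lambda_0$.

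Let $\pi_i=\Pr(i\in A^*)=(u_i/(sk))(1+O(k^{-3/4}))$ and $\mu=\sum_{i\ne j}\pi_i$. On the event, $\mu=(\gamma/s)(1+O(k^{-0.45}))$. Moreover,
$$
E\frac{\mathbf 1\{j\in A^*\}}{|A^*|}=\pi_j\int_0^1\prod_{i\ne j}(1-\pi_it)\,dt=\frac{\pi_j}\mu\big(1+O(k^{-3/4})\big),
$$
because the product lies between $\exp\{-t\mu/(1-\max_i\pi_i)\}$ and $e^{-t\mu}$. Hence $\tilde v_j=v_j+O(k^{-0.45})\ge1/4$, uniformly in $j$.

The replacement changes the Poisson process by a squared Hellinger distance of at most $Cn_0k^{-0.9}=o(1)$. It also makes $\sum_{A\ni j}\Lambda_0(A)/|A|=n_0/k$ for every $j$. Thus $\Lambda_0$ has mass $n_0$ and, by (2.2), is proportional to a null law.

**Step 4: a separated alternative.** Let $\Lambda_1$ be (S.3) under prior 1, and let $P$ be its normalization. The mass of $\Lambda_1$ is $n_0(1+o(1))$ in probability.

That $P$ belongs to the model is an instance of an observation of Gill et al. (1997). Every singleton has positive probability, so the maximizer $F$ of $\sum_AP(A)\log F(A)$ has positive masses. Its first-order conditions are $\sum_{A\ni j}P(A)/F(A)=1$. Hence $P=P_{F,G}$ with $\pi(A\mid\mathcal X)=P(A)/F(A)$.

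Let $S=\{j:u_j=2\}$ and define
$$
L'(A)=\frac{k\,|A\cap S|}{|S|\,|A|},\qquad\psi=\mathbf 1\{B=\mathcal X\}\,\big(\min(L',12)-1\big).
$$
Under every null law, $\mathbf 1\{B=\mathcal X\}(L'-1)$ has mean zero, so $\psi$ has nonpositive mean.

With prior probability tending to one, $|S|=sk(1+o(1))$ and $\sum u_j=k\gamma(1+o(1))$. Given such parameters, $s|A^*|/\gamma\to1$ in probability, and $|A^*\cap S|$ converges in law to $W\sim\mathrm{Poi}(2)$. Since $12\gamma\ge3$,
$$
E_P\psi\ge E\min(W,3)-1-o(1)=2-9e^{-2}-o(1)>\tfrac12 .
$$
Also $|\psi|\le11$. So $\psi$ is a $\frac12$-certificate, and Lemma S3 with $N=n_0/2$ completes the proof. $\square$

### S3.3 Proof of Proposition 4.2 and of the lower bound in Theorem 3.1(iv)

Colour the two groups of points in (4.1) differently. A rectangle whose opposite corners are one point of each colour contains no other point. We use only these two-point windows.

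Any observed law of such windows is compatible with any positive $F$: take $g(B)$ proportional to the desired probability divided by $F(B)$. We regard an observation as an edge directed towards $X$. The sample is then a two-coloured directed multigraph. We construct it on abstract vertices and assign these to cells in Step 4.

**Step 1: the signal.** Take $m=\lfloor\sqrt k/2\rfloor$ layers of $m$ vertices each, coloured by the parity of the layer. Every pair of vertices in consecutive layers is a window with intensity $\omega/(2m)$, where $\omega\le1/24$ is a constant chosen below. Under $\Lambda_0$, each edge has a fair direction. Under $\Lambda_1$, it points upwards with probability $3/4$. The latter corresponds to masses proportional to $3^l$ in layer $l$.

Let $\mathcal T_t$ be the set of isomorphism types of connected, properly two-coloured, directed multigraphs with $t\ge1$ edges and at most one edge beyond a spanning tree. There are at most $4^t$ plane trees with $t$ edges. Counting the choices of extra edge, directions and colours gives $|\mathcal T_t|\le C_1^t$ for an absolute constant $C_1$.

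For a type $\tau$, let $x_\tau$ and $y_\tau$ be the numbers of signal components of that type in independent samples under $\Lambda_0$ and $\Lambda_1$.

**Step 2: the component counts.** We show that, for $\tau\in\mathcal T_t$,
$$
E(x_\tau-y_\tau)^2\le Ck\,(12\omega)^{t/2}. \tag{S.4}
$$
We also show that, except with probability $C\omega$, every signal component with an edge has one of these types.

From a root vertex, grow a Galton–Watson tree with $\mathrm{Poi}(\omega)$ offspring. Label each child by a layer, one above or one below its parent with equal probabilities, and by an independent uniform index in $\{1,\dots,m\}$. Direct the edges by the rule of the hypothesis under consideration. Because up and down are equally likely, the directions are iid and fair under both hypotheses. The type of the directed tree therefore has the same law under both.

Let $T$ be its number of edges. If $T\ge t$, the first $t$ nodes in breadth-first order have at least $t$ children. Thus
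$$
\Pr(T\ge t)\le\Pr\{\mathrm{Poi}(\omega t)\ge t\}\le(3\omega)^t .
$$

The component of the root can be generated from this tree by breadth-first exploration:

- Discard a child, with its descendants, if its label lies outside the layers or is a vertex already explored.
- If its label is a vertex discovered but not yet explored, keep the edge and discard the descendants.
- Otherwise, keep the child and explore it in turn.

The component has at most $T$ edges. It equals the tree if all labels are distinct and within the layers. Each edge beyond a spanning tree requires a repeated label.

Given $T$, one repetition has probability at most $T^2/m$, and two have probability at most $T^4/m^2$. Summing over the $m^2$ roots, the probability of any component with two extra edges is at most $ET^4\le C\omega$.

For a uniformly chosen root, the tree leaves the layers with conditional probability at most $2T/m$. The number of components of type $\tau$ is the number of roots whose component has that type, divided by the number of vertices of $\tau$. Hence
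$$
|Ex_\tau-Ey_\tau|\le2m^2\,E\Big[\frac{3T^2}m\,\mathbf 1\{T\ge t\}\Big]\le12m\,(12\omega)^t .
$$

For the variances, we use the Poincaré inequality for independent Poisson variables $N_z$ with means $\lambda_z$ (Last and Penrose, 2017, Chapter 18):
$$
\operatorname{Var}f(N)\le\sum_z\lambda_z\,E\{f(N+e_z)-f(N)\}^2 .
$$
Adding an edge changes the count of type $\tau$ by at most $2$. It does so only if one endpoint was in a component with at least $(t-1)/2$ edges. The total signal intensity is at most $\omega m^2/2$. Each variance is therefore at most $4\omega m^2(3\omega)^{(t-1)/2}$. This proves (S.4).

**Step 3: the decoys.** Fix an absolute constant $\beta>0$ such that $\sum_{t\ge1}(t+1)^2(C_1\beta)^t\le1/8$. For each $\tau\in\mathcal T_t$, add an independent $\mathrm{Poi}(k\beta^t)$ number of disjoint copies of its underlying coloured multigraph. Each edge of a copy is a window with intensity $1$, and intensities of parallel edges add. Under both hypotheses, $F$ is constant outside the signal, so these windows have fair directions.

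The sample on a copy reproduces $\tau$ with probability at least $(2e)^{-t}$. Let $W_\tau$ count the copies where this happens. By Poisson thinning, the $W_\tau$ are independent Poisson variables with means $\mu_\tau\ge k(\beta/(2e))^t$. They are independent of the signal and of the samples on the remaining copies. Those samples have the same law under both hypotheses.

For $W\sim\mathrm{Poi}(\mu)$, the density of $W+1$ relative to $W$ is $W/\mu$. So the squared Hellinger distance between their laws is at most $1/(2\mu)$. By the triangle inequality, a shift by $j$ costs at most $j^2/(2\mu)$.

Condition on the signal counts and use subadditivity over types. The multisets of nontrivial component types under the two hypotheses are then within total variation distance
$$
C\omega+\Big[\sum_\tau\frac{E(x_\tau-y_\tau)^2}{\mu_\tau}\Big]^{1/2}
\le C\omega+C\Big[\sum_{t\ge1}\Big(\frac{2eC_1\sqrt{12\omega}}\beta\Big)^t\Big]^{1/2}.
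$$
Fix $\omega$ small enough that this is at most $1/20$.

**Step 4: labels and separation.** The number of decoy vertices has mean and variance at most $k/8$. With probability tending to one, the total number of vertices is therefore at most $\lfloor k/2\rfloor$, and the total intensity lies between $\beta k/2$ and $k$.

On this event, assign the vertices to cells by a uniformly random injection that preserves colour. Off the event, define the intensities arbitrarily. Given the multiset of component types, the labelled sample is a uniformly random embedding of that multiset under either hypothesis. The two mixed Poisson processes are thus within $1/20+o(1)$ in total variation.

Let $\psi=1$ or $\psi=-1$ when $B$ is a signal window and $A$ is its upper or lower vertex, respectively. Let $\psi=0$ otherwise. By (2.2), $\psi$ has mean zero on $\mathcal P_0$. The signal intensity is $\omega m(m-1)/2$, so under the alternative
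$$
E_P\psi=\tfrac12E_P\psi^2\ge\frac{\omega m(m-1)}{4k}\ge c .
$$
Lemma S3, with $N=\beta k/2$, gives $n(\mathcal G_{\rm rect},\varepsilon)\ge ck/\varepsilon$. Since $\mathcal G_{\rm rect}\subset\mathcal G_{\rm t}$, the lower bound in Theorem 3.1(iv) follows. $\square$
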